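# The Price of Automatic Likelihood-Free Inference: Log-Score Regret and the Kakeya Maximal Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian computation (ABC) relies on a kernel that compares simulations with the observation, and the best kernel changes from one observation to the next. We ask how close an automatic method can come to an oracle that knows the model and tunes the kernel for every observation. Parameters are discrete or discretized, and the loss is the log score capped at $\log m$. The oracle has $m$ simulations and the method has order $m\log^2m$. For every kernel family of finite VC dimension and every atomless prior predictive law, we bound the minimax regret above and below by one functional of the family's maximal operator, at thresholds that differ by logarithmic factors. The upper bound comes from maximizing the ABC posterior over kernels separately for each parameter, and then normalizing.

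We evaluate the regret when the prior predictive density is bounded above and below on a cube of fixed dimension $n\ge2$. Learning the relevance of each statistic costs $O(\log\log m)$, although selecting a single ABC posterior costs order $\log m$. Learning $k<n$ linear summaries costs $\frac{k}{k+1}\log m+O(\log\log m)$. Allowing an additive $o(\log m)$, no method stays within a factor below $k+1$ of the oracle's loss. The factor $k+1$ is attainable if and only if the Kakeya maximal conjecture holds in $\mathbb R^{k+1}$.

## 1 Introduction

When a likelihood cannot be evaluated, ABC weights simulated parameters by the similarity of their simulated data to the observation. The result depends on the tolerance, on the weight of each summary statistic, and on which combinations of statistics are compared.

Hsu and Ramos (2019) proposed to automate such choices. Their method, kernel embedding likelihood-free inference (KELFI), maximizes an approximate marginal likelihood of the observation over the hyperparameters of the $\epsilon$-kernel. This includes automatic relevance determination (ARD) for the statistics. Their convergence theorems treat the $\epsilon$-kernel as fixed, so the question behind the method remains: can learning the kernel from simulations be as good as tuning it with full knowledge of the model?

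We answer this question for the worst case over models, with countably many parameter values and a capped log score. The automatic method is allowed a factor of order $\log^2m$ more simulations than the oracle. Our answer has three parts: (1) a *model* of the posterior, the normalized maximal posterior (NMP), (2) upper and lower bounds on the price of *learning* the kernel, and (3) a guarantee for *inference* with credible sets.

The idea is that a smoothed likelihood, maximized over its kernel, is a maximal function in the sense of harmonic analysis. For families of finite VC dimension and atomless prior predictive laws, we show that the size of this function controls the regret of the NMP and also limits every other method.

The geometry of the family therefore decides the price. Suppose that the prior predictive density is bounded above and below on a cube. ARD produces axis-parallel ellipsoids, which are nearly free to learn. Learned linear summaries produce ellipsoids of every orientation, and we determine their price to leading order without any conjecture. The best possible multiplicative guarantee for $k$ summaries is equivalent to the Kakeya maximal conjecture in dimension $k+1$, whatever the number $n>k$ of raw statistics.

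## 2 Likelihood-Free Inference

The parameter $\theta$ takes values in a countably infinite set $\vartheta$ of labels. A label may index a model, or a cell in a partition of a continuous parameter space. None of our bounds depends on the partition.

Data lie in a standard Borel space $\mathcal X$ and have prior predictive law $P$. We fix $P$ and describe a *model* by its posterior, a family of measurable functions $\eta_\theta\ge0$ with $\sum_\theta\eta_\theta=1$. Write $P_\theta(B)=\int_B\eta_\theta\,dP$. The prior is $p(\theta)=P_\theta(\mathcal X)$, and the simulator samples from $P_\theta/p(\theta)$ when $p(\theta)>0$.

Let $\mathcal D$ be a countable family of measurable discrepancies $d:\mathcal X^2\to[0,\infty)$. An $\epsilon$-kernel is $\kappa(y,x)=\varphi(d(y,x)/\epsilon^2)$, where $d\in\mathcal D$, $\epsilon>0$, and $\varphi(u)$ is $\mathbf 1\{u\le1\}$ or $e^{-u/2}$. A table of independent pairs $(\theta_j,x_j)$ from the model gives the ABC posterior

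$$\hat p_\kappa(\theta|y)=\frac{\sum_j\kappa(y,x_j)\mathbf 1\{\theta_j=\theta\}}{\sum_j\kappa(y,x_j)},\qquad 0/0:=0.\tag{2.1}$$

The *balls* at $y$ are the sets $\{x:d(y,x)\le t\}$ with $d\in\mathcal D$ and $t\ge0$. They form a class $\mathcal B_y$. We assume throughout that each $\mathcal B_y$ has VC dimension at most $V<\infty$.

Put $L=\log m$. An approximate posterior $q$ is scored on a fresh pair $(\theta,y)$ from the model:

$$\mathcal L(q)=\mathbb E\,\ell(q(\theta|y)),\qquad \ell(u)=\min\{\log(1/u),L\}.$$

A *tuning rule* is a measurable map from $y$ to a kernel. It may depend on the model but not on the table. The oracle loss $\mathcal L^\star_m$ is the infimum of $\mathcal L(\hat p_\kappa)$ over tuning rules, for a table of size $m$.

An *automatic method* may know $P$ and the prior. It sees $y$, makes at most $N$ simulator calls at adaptively chosen parameters, and returns $q(\cdot|y)$. For $\rho\ge1$, the minimax regret is

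$$R_\rho(m)=\inf_{\text{methods}}\ \sup_\eta\ \{\mathcal L(q)-\rho\,\mathcal L^\star_m\}.\tag{2.2}$$

The usual regret is $R_1$. A larger $\rho$ asks the method to stay within a factor $\rho$ of the oracle's loss. Our bounds on $R_\rho$ hold for every finite budget $N\ge N_m:=\lceil C_VmL^2\rceil$, where $C_V$ is a large constant depending on $V$.

## 3 Normalized Maximal Posteriors

We first introduce the maximal functions involved. We then give the posterior model, the price of learning, and the consequence for inference. Throughout, $m$ is sufficiently large.

### 3.1 Maximal Functions

For $0\le f\le1$ and a mass threshold $\tau>0$, define

$$M_\tau f(y)=\sup\Big\{\frac1{P(B)}\int_Bf\,dP:\ B\in\mathcal B_y,\ \int_Bf\,dP\ge\tau\Big\},$$

with $\sup\emptyset=0$. Thus $M_\tau\eta_\theta(y)$ is the largest probability that a sufficiently populated ball at $y$ gives to $\theta$. Set

$$Z_{\rho,\tau}(y)=1+\sum_\theta\big(M_\tau\eta_\theta(y)\big)^\rho,\qquad \Phi_\rho(\tau)=\sup_\eta\int\log Z_{\rho,\tau}\,dP.$$

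A $\delta$-tube is the $\delta$-neighbourhood of a unit segment, and $|A|$ denotes Lebesgue measure. Let $\mathrm{Kak}_s(\rho,\zeta)$ be the following statement. There is $c>0$ such that

$$|A|\ge c\,\delta^\zeta\lambda^\rho\sum_{T\in\mathbb T}|T|$$

whenever $0<\delta\le1/4$, $\mathbb T$ is a family of $\delta$-tubes in a unit ball of $\mathbb R^s$ with $\delta$-separated directions, and $|A\cap T|\ge\lambda|T|$ for all $T\in\mathbb T$.

The *Kakeya maximal conjecture* in $\mathbb R^s$ asserts $\mathrm{Kak}_s(s,\zeta)$ for every $\zeta>0$. Córdoba (1977) proved it for $s=2$. Wang and Zahl (2025, Theorem 1.2) proved that for every $\zeta>0$ there is a $\rho$ for which $\mathrm{Kak}_3(\rho,\zeta)$ holds. A recent preprint (OpenAI, 2026) presents a proof of the conjecture for $s=3$. None of our theorems relies on that preprint.

### 3.2 Model: The Maximal Posterior

Marginal likelihood learning sums over parameters and then maximizes over kernels. The NMP takes these steps in the opposite order, so each parameter is judged under its own best kernel. For a table, let $\hat P(B)$ be the fraction of pairs with $x_j\in B$. Let $\hat P_\theta(B)$ be the fraction with $x_j\in B$ and $\theta_j=\theta$.

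**Algorithm 3.1 (NMP with exponent $\rho$).**

1. Draw a table of $N_m$ pairs, and set $\tau_m=1/(mL)$.
2. For each label, compute $\hat M_\theta(y)=\max\{\hat P_\theta(B)/\hat P(B):B\in\mathcal B_y,\ \hat P_\theta(B)\ge\tau_m/4\}$, with $\max\emptyset=0$.
3. Return $q(\theta|y)\propto\hat M_\theta(y)^\rho$. If all weights vanish, return any distribution.

The algorithm uses neither $P$ nor the values of the prior.

### 3.3 Learning: The Minimax Regret

The first theorem applies to every family of Section 2. Its proof is in Appendix A.

**Theorem 3.1.** *Let $\rho\ge1$. There is $C=C(V,\rho)$ with the following properties.*

*(a) For every $P$ and every model, the NMP satisfies*
$$\mathcal L(q)\le\rho\,\mathcal L_m^\star+\Phi_\rho\Big(\frac1{16mL}\Big)+C\log L.$$

*(b) If $P$ is atomless, then for every finite budget,*
$$R_\rho(m)\ge\Phi_\rho\Big(\frac{L^2}m\Big)-C\log L.$$

We evaluate these bounds under the following condition. Constants may now also depend on $n$ and on the density bounds.

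**Assumption U.** $\mathcal X=[0,1]^n$ with $n\ge2$, and $P$ has a density bounded above and away from zero.

The *ARD family* consists of $d(y,x)=\sum_iw_i(x_i-y_i)^2$ with rational $w_i\ge0$. A *selector* draws a table of size between $m$ and $mL^a$, for a fixed $a$. It chooses one kernel using the table, $y$, $P$ and the prior, and returns (2.1).

**Theorem 3.2.** *Assume U, take the ARD family, and fix $\rho\ge1$. The NMP satisfies $\mathcal L(q)\le\rho\mathcal L_m^\star+O(\log L)$ uniformly over models. Every selector has*
$$\sup_\eta\{\mathcal L(q)-\rho\mathcal L^\star_m\}\ge(1-1/n)L-O(\log L).$$

Appendix B.2 gives the proof. The lower bound holds for any criterion that selects the kernel in (2.1), including marginal likelihood and cross-validation.

For $1\le k<n$, the *rank-$k$ family* consists of

$$d(y,x)=|\Lambda(x-y)|^2+w|x-y|^2,\qquad\Lambda\in\mathbb Q^{k\times n},\quad w\in\mathbb Q_{\ge0}.$$

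The rows of $\Lambda$ are $k$ learned linear summaries. For $k=n-1$ this family is dense in the set of all Mahalanobis discrepancies. Our main result is proved in Appendices B.3–B.6.

**Theorem 3.3.** *Assume U and take the rank-$k$ family.*

*(a) For every $\rho\ge1$,*
$$R_\rho(m)\ge\Big(1-\frac\rho{k+1}\Big)_+L-O(\log L).$$
*Equality holds up to $O(\log L)$ when $1\le\rho\le(k+1)/2$, and for all $\rho\ge1$ when $k=1$. In particular,*
$$R_1(m)=\frac k{k+1}\log m+O(\log\log m).$$

*(b) $R_{k+1}(m)=o(\log m)$ if and only if the Kakeya maximal conjecture holds in $\mathbb R^{k+1}$. In that case $R_\rho(m)=(1-\frac\rho{k+1})_+L+o(L)$ for every $\rho\ge1$.*

*(c) If $k=2$, then for every $\zeta>0$ there is a $\rho$ with $R_\rho(m)\le\zeta L$ for all large $m$.*

*The NMP attains all of these upper bounds.*

The optimal factor is therefore $2$ for one learned summary. Given the result of OpenAI (2026), it is $3$ for two.

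A simple picture explains the number $k+1$. In dimension $k+1$, give each label a cube of side $\delta$. A thin kernel aimed from $y$ at one cube gives its label probability about $\delta$. There are $\delta^{-(k+1)}$ cubes to aim at, and the correct direction may vary with $y$ too quickly to be learned. The oracle then loses about $\log(1/\delta)$, and an automatic method loses $k+1$ times as much. Part (b) says that the Kakeya maximal conjecture is what rules out worse arrangements.

### 3.4 Inference: Credible Sets

Suppose that some tuning of ABC nearly identifies the true label. For up to two learned summaries, an automatic method can then narrow it to $m^{o(1)}$ candidates. The proof is in Appendix B.6.

**Theorem 3.4.** *Assume U, and take the ARD family or a rank-$k$ family with $k\le2$. Let the model depend on $m$. Suppose that some tuning rule achieves $\hat p_\kappa(\theta|y)\ge1/L$ with probability at least $1-\beta$, using $m$ simulations. Then*
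$$\mathcal C(y)=\{\theta:\hat M_\theta(y)\ge L^{-4}\}$$
*contains the true label with probability at least $1-\beta-o(1)$, and $\log(1+\#\mathcal C(y))/\log m\to0$ in probability.*

## 4 Related Work

Data-driven choices of ABC summaries include subset selection (Nunes and Balding, 2010), regression summaries (Fearnhead and Prangle, 2012), and projections fitted near the observation (Sirén and Kaski, 2020). The last of these motivates the rank-$k$ family. Our starting point is the maximization over $\epsilon$-kernels in Hsu and Ramos (2019). KELFI also smooths across parameters, which (2.1) does not. Rate results such as that of Barber et al. (2015) keep the summaries and the distance fixed.

The closest statistical theory concerns pointwise kernel selection (Goldenshluger and Lepski, 2008), varying anisotropic bandwidths (Lepski, 2015), single-index structure (Lepski and Serdyukova, 2011), and conditional densities (Bertin et al., 2016). These works bound estimation error by bias and variance terms, and maximal functions serve there as tools for upper bounds. Here the benchmark is the actual log score of an oracle whose summaries may change arbitrarily with $y$, and maximal inequalities are also necessary. We know of no earlier characterization of this regret.

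Normalizing a pointwise maximum is the idea of Shtarkov (1987), which Fogel and Feder (2018) applied to supervised learning. In our setting the competitors are themselves built from the unknown model, so the lower bound must construct a model that realizes the worst case.

Several geometric devices are borrowed. Random translation comes from Stein (1961). Slicing is a form of the method of rotations. Lemma B.2 is a version for convex bodies of estimates at the exponent $(s+1)/2$ due to Drury (1983) and Christ et al. (1986). The projective map in Lemma B.4 and the rescaling in Appendix B.6 follow the equivalence of the Kakeya and Nikodym conjectures in Tao (1999).

## 5 Conclusion

Under the capped log score, the price of learning an ABC kernel for each observation is governed by the maximal operator of the kernel family. Under Assumption U, relevances can be learned at almost no cost if kernels are combined rather than selected. Learning $k$ linear summaries costs $\frac{k}{k+1}\log m$ to leading order, and attaining the factor $k+1$ is equivalent to the Kakeya maximal conjecture in $\mathbb R^{k+1}$.

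These are worst-case results at logarithmic precision. The hard models vary on fine scales, so uniform smoothness assumptions could lower the price. We count simulations only, and the maximization in the NMP may be expensive to compute.

## A Theoretical Guarantees for General Families

Appendix A.1 compares empirical and population quantities. Appendices A.2 and A.3 prove the two parts of Theorem 3.1. Constants $c,C>0$ may change between lines and never depend on the model or on $m$. By right continuity in $t$, suprema over balls may be restricted to positive rational $t$, which makes all choices of balls measurable.

### A.1 Empirical Estimates

Fix $y$ and a table of size $N\ge m$. Apply the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) to the sets $\{\theta\}\times B$ and $\vartheta\times B$, with $B\in\mathcal B_y$. This class has polynomial growth of degree at most $V+1$. With probability at least $1-1/m$, for all $\theta$ and $B$,

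$$\hat P_\theta(B)\le2P_\theta(B)+e_N,\qquad P_\theta(B)\le2\hat P_\theta(B)+e_N,\qquad e_N=\frac{C\log N}N,\tag{A.1}$$

and the same inequalities hold for $\hat P$ and $P$. Write $\tau=\tau_m$ in A.1 and A.2. Choose $C_V$ so that $e_{N_m}\le\tau/8$.

**Lemma A.1.** *For fixed $y$, with probability at least $1-1/m$, all labels satisfy*
$$\tfrac1{12}M_\tau\eta_\theta(y)\le\hat M_\theta(y)\le12M_{\tau/16}\eta_\theta(y).$$

*Proof.* Suppose (A.1) holds. If $P_\theta(B)\ge\tau$, then $\hat P_\theta(B)\ge P_\theta(B)/4\ge\tau/4$ and $\hat P(B)\le3P(B)$. If $\hat P_\theta(B)\ge\tau/4$, then $P_\theta(B)\ge\hat P_\theta(B)/4\ge\tau/16$ and $P(B)\le3\hat P(B)$. ∎

For a kernel with discrepancy $d$, let $B_t=\{x:d(y,x)\le t\}$. Both profiles $\varphi$ are mixtures of indicators, so

$$\hat p_\kappa(\theta|y)\le\sup_t\hat P_\theta(B_t)/\hat P(B_t).\tag{A.2}$$

**Lemma A.2.** *Fix $y$, $\theta$ and $\kappa$. For a table of size $m$, with probability at least $1-2/L$,*
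$$\hat p_\kappa(\theta|y)\le CL^2M_\tau\eta_\theta(y).$$

*Proof.* An empirical distribution function $\hat F$ satisfies $\mathbb P(\hat F(t)>aF(t)\text{ for some }t)\le1/a$ (Daniels, 1945). Apply this to the variable that equals $d(y,x_j)$ when $\theta_j=\theta$ and $\infty$ otherwise. With probability at least $1-1/L$, we have $\hat P_\theta(B_t)\le LP_\theta(B_t)$ for all $t$.

Suppose that (A.1) also holds. Any ball with $\hat P_\theta(B_t)>0$ has $\hat P(B_t)\ge\hat P_\theta(B_t)\ge1/m$. It follows that $P_\theta(B_t)\ge\tau$ and $P(B_t)\le CL\hat P(B_t)$. Now use (A.2). ∎

### A.2 Upper Bound on the Regret

*Proof of Theorem 3.1(a).* Since $0\le\ell\le L$, Lemma A.2 gives

$$\mathcal L^\star_m\ge\mathbb E\,\ell(M_\tau\eta_\theta(y))-C\log L.$$

On the event of Lemma A.1, $q(\theta|y)\ge(M_\tau\eta_\theta(y)/144)^\rho/Z_{\rho,\tau/16}(y)$. Hence

$$\ell(q(\theta|y))\le\rho\,\ell(M_\tau\eta_\theta(y))+\log Z_{\rho,\tau/16}(y)+\rho\log144.$$

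This also holds when $M_\tau\eta_\theta(y)<1/m$, because the right side is then at least $L$. The complementary event contributes at most $L/m$. Take expectations and combine the two displays. ∎

### A.3 Lower Bound on the Regret

The next lemma hides a posterior in variation too fine for any simulation budget to detect. Write $\mathrm{Ent}$ for Shannon entropy.

**Lemma A.3.** *Let $P$ be atomless, and let $\bar\eta$ be a model on at most $m$ labels, each of positive prior mass. There are random models $\eta^{(j)}$, all with the prior of $\bar\eta$, such that as $j\to\infty$:*

*(i) $\limsup\mathbb E\,\mathcal L^\star_m\le\int\sum_\theta\bar\eta_\theta\,\ell(M_{L/m}\bar\eta_\theta)\,dP+C\log L$;*

*(ii) every method with a finite budget has $\liminf\mathbb E\,\mathcal L(q)\ge\int\mathrm{Ent}(\bar\eta)\,dP-\log2$;*

*(iii) the averaged law of any fixed number of independent pairs converges in total variation to their law under $\bar\eta$.*

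*Proof.* Identify $(\mathcal X,P)$, up to null sets, with $[0,1)$ under Lebesgue measure. Divide it into dyadic cells of length $2^{-j}$. For a cell $\Delta$, let $\bar\eta^\Delta$ be the average of $\bar\eta$ over $\Delta$. Split $\Delta$ into intervals with these proportions, one per label. Rotate the labelling cyclically by a uniform shift, independently across cells.

The resulting label $F(x)$ defines $\eta^{(j)}_\theta=\mathbf 1\{F=\theta\}$. Each label has the same mass in each cell as under $\bar\eta$. For fixed $x\in\Delta$, the label $F(x)$ has law $\bar\eta^\Delta$. The cell averages converge to $\bar\eta$ almost everywhere. Independent points lie in distinct cells with probability tending to one, which proves (iii).

For (i), fix $(y,\theta)$ with $g=M_{L/m}\bar\eta_\theta(y)>0$. Choose a ball $B=B(y,\theta)$ with

$$\int_B\bar\eta_\theta\,dP\ge\max\{L/m,\ gP(B)/2\}.$$

Unions of cells approximate $B$ in measure. So for large $j$ and all shifts, $\eta^{(j)}_\theta$ has at least half this mass in $B$. The count of label $\theta$ in $B$ then has mean at least $L/2$. By Chebyshev's inequality it is at least half its mean, except with probability $8/L$. By Markov's inequality, $\hat P(B)\le LP(B)$ except with probability $1/L$.

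The uniform kernel on $B$ therefore gives $\theta$ probability at least $g/(8L)$, except with probability $9/L$. Its expected loss is at most $\ell(g)+C\log L$. If $g=0$, any kernel satisfies this bound. Use the tuning rule $y\mapsto B(y,F(y))$, average over shifts, and apply the reverse Fatou lemma to the bounded loss.

For (ii), fix $y$ in a cell $\Delta$. Run the method a second time with the shift of $\Delta$ resampled. A simulator call chooses a cell with probabilities that do not depend on the shifts. It then chooses a point using only that cell's shift. The two runs can thus be coupled to agree unless a call lands in $\Delta$. This has probability at most $N2^{-j}/\min_\theta p(\theta)\to0$, where the minimum is over the labels in use.

The second output is independent of $F(y)$. Also, $\ell(u)\ge-\log(u+1/m)$, and the numbers $q(\theta|y)+1/m$ sum to at most $2$ over the labels in use. By Gibbs' inequality, the second output has expected loss at least $\mathrm{Ent}(\bar\eta^\Delta)-\log2$. Integrate over $y$ and let $j\to\infty$. ∎

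*Proof of Theorem 3.1(b).* Fix any model $\eta$, and put $\tau=L^2/m$ and $\gamma=1/L$. Only labels in $\vartheta_0=\{\theta:p(\theta)\ge\tau\}$ can have $g_\theta:=M_\tau\eta_\theta\ne0$. There are at most $m/L^2$ of them. Adjoin a label $*\notin\vartheta_0$ with $g_*=1$. Then $r_\theta=g_\theta^\rho/Z_{\rho,\tau}$ is a probability vector on $\vartheta_0\cup\{*\}$.

Define $\bar\eta_\theta=\gamma\eta_\theta+(1-2\gamma)r_\theta$ on $\vartheta_0$, and give the remaining mass to $*$. Then $\bar\eta_*\ge\gamma$, and $\bar\eta=(1-2\gamma)r+2\gamma r'$ for a probability vector $r'$.

Since $\gamma\tau=L/m$, we have $M_{L/m}\bar\eta_\theta\ge\gamma g_\theta$. For the label $*$, this follows by taking a ball of mass at least $\tau$. The bound in Lemma A.3(i) is therefore at most

$$\int\sum_\theta r_\theta\log(1/g_\theta)\,dP+C\log L.$$

By concavity, $\mathrm{Ent}(\bar\eta)\ge(1-2\gamma)\mathrm{Ent}(r)\ge\mathrm{Ent}(r)-2$. Moreover,

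$$\mathrm{Ent}(r)=\rho\sum_\theta r_\theta\log(1/g_\theta)+\log Z_{\rho,\tau}.$$

Subtract $\rho$ times (i) from (ii). Every method has worst-case regret at least $\int\log Z_{\rho,\tau}\,dP-C\log L$. Take the supremum over $\eta$. ∎

## B Theoretical Guarantees for Quadratic Discrepancies

Assume U. Balls are sublevel sets of quadratic polynomials, so $V$ is bounded in terms of $n$. Let $\tau$ be small and write

$$I=\log(1/\tau),\qquad b=1/I,\qquad s=k+1.$$

Functions on the cube are extended by zero, and $\operatorname{avg}$ denotes a Lebesgue average. Both thresholds in Theorem 3.1 have $I=L+O(\log L)$.

### B.1 Kernel Properties

The sum defining $Z_{\rho,\tau}$ has at most $1+1/\tau$ nonzero terms, each at most one. Monotonicity and Hölder's inequality give, for $1\le\rho\le\rho'$,

$$\Phi_{\rho'}(\tau)\le\Phi_\rho(\tau)\le(1-\rho/\rho')I+(\rho/\rho')\Phi_{\rho'}(\tau)+1.\tag{B.1}$$

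The complement of $Q_b=[b,1-b]^n$ has mass $O(1/I)$, and $\log Z_{\rho,\tau}\le I+1$. By Jensen's inequality,

$$\int\log Z_{\rho,\tau}\,dP\le C+\log\Big(1+\sum_\theta\int_{Q_b}(M_\tau\eta_\theta)^\rho\,dy\Big).\tag{B.2}$$

Let $y\in Q_b$, and let $B=\{x\in\mathcal X:(x-y)^\top G(x-y)\le t\}$ be a ball with $t>0$ and $P(B)\ge\tau$. Put $E=\{z:z^\top Gz/t+|z|^2/n\le2\}$. Then $y+cbE\subset B\subset y+E$, so for $f\ge0$,

$$\frac1{P(B)}\int_Bf\,dP\le CI^n\operatorname{avg}_{y+E}f.\tag{B.3}$$

The semi-axes of $E$ are at most $\sqrt{2n}$. Since $|E|\ge c\tau$, they are also at least $c\tau$. For ARD, $E$ is axis-parallel. For rank $k$, its longest $n-k$ semi-axes are equal.

### B.2 Guarantees for Relevance Determination

*Proof of Theorem 3.2.* Each axis-parallel $E$ above lies in a centred box of comparable volume whose side lengths are powers of two. There are $O(I^n)$ such boxes. The averages of the $\eta_\theta$ over any one box sum to at most one. Thus (B.3) gives $\sum_\theta M_\tau\eta_\theta\le CI^{2n}$ on $Q_b$. By (B.1) and (B.2), $\Phi_\rho(\tau)\le C\log I$. Theorem 3.1(a) now gives the first claim.

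For selectors, divide $[0,1]$ into $W=\lfloor m/L^2\rfloor$ equal intervals $U_h$. Use labels $(i,h)$ with $i\le n$, and set

$$\bar\eta_{(i,h)}(x)=n^{-1}\mathbf 1\{x_i\in U_h\}.$$

If $y_i\in U_h$, the ball $\{|x_i-y_i|\le1/W\}$ shows that $M_{L/m}\bar\eta_{(i,h)}(y)\ge c$. By Lemma A.3(i) and (iii), it suffices to show that every selector has loss at least $(1-1/n)L-O(\log L)$ under $\bar\eta$.

Given $y$, there are $n$ equally likely candidate labels, one per coordinate. Each has expected count at most $CL^{a+2}$ in the table. Put $\delta=L^{-a-3}$. By the inequalities of Markov and Chebyshev, the following hold with probability $1-O(1/L)$:

- Each candidate occurs at most $L^{a+3}$ times.
- Every simulation carrying the $i$th candidate differs from $y$ by at least $\delta$ in each coordinate other than $i$.
- At least $cm\delta^n$ simulations lie within Euclidean distance $\delta$ of $y$.

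Suppose a ball $\{\sum_iw_i(x_i-y_i)^2\le t\}$ contains simulations of two different candidates. Then $w_i\delta^2\le t$ for every $i$, so it contains all simulations within distance $\delta$ of $y$. Every candidate has share at most $L^C/m$ in such a ball.

The balls of the selected discrepancy are nested. Those containing exactly one candidate therefore all contain the same one. By (A.2), at least $n-1$ candidates receive probability at most $L^C/m$. Given $y$, the true label is independent of the table, and the bound follows. ∎

### B.3 Reduction to Dimension $k+1$

From now on we use the rank-$k$ family. Let $\mathcal K_\delta$ be the class of origin-symmetric convex bodies in $\mathbb R^s$ that contain the centred ball of radius $\delta$ and lie in a centred ball of large fixed radius $C_n$. Let $\Gamma(\rho,\alpha,\delta)$ be the least constant such that

$$\int_U\sup_{K\in\mathcal K_\delta}\big(\operatorname{avg}_{y+K}\mathbf 1_A\big)^{\rho+\alpha}|K|^\alpha\,dy\le\Gamma(\rho,\alpha,\delta)\,|A|$$

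for all Borel sets $A,U\subset\mathbb R^s$ with $\operatorname{diam}U\le\sqrt n$.

**Lemma B.1.** *For $\rho\ge1$ and $0\le\alpha\le1$,*
$$\Phi_\rho(\tau)\le\alpha I+\log(1+\Gamma(\rho,\alpha,c\tau))+C\log I,$$
*where $C$ is uniform over bounded $\rho$.*

*Proof.* Let $E$ be an ellipsoid from B.1, with longest semi-axis $r$. Let $F$ be the span of its longest $n-k$ axes. Choosing a maximal minor of a basis of $F$ splits the coordinates as $(z,w)\in\mathbb R^{n-k}\times\mathbb R^k$, so that $F=\{w=Dz\}$ with $\|D\|\le C$.

The map $(z,w)\mapsto w-Dz$ has kernel $F$, and its singular values on $F^\perp$ lie in $[1,C]$. Let $E'$ be the image of $E$. Then

$$E\subset\tilde E:=\{(z,w):|z|\le r,\ w-Dz\in E'\},\qquad|\tilde E|\le C|E|.$$

For a unit vector $u\in\mathbb R^{n-k}$, let $K_u$ be the section of $\tilde E$ by the $s$-dimensional space $V_u=\mathbb Ru\times\mathbb R^k$. Then $K_u\in\mathcal K_{c\tau}$ and $|K_u|=2r|E'|\ge c|E|$. Polar coordinates in $z$ give

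$$\operatorname{avg}_{y+E}\mathbf 1_A\le C\int\operatorname{avg}_{y+K_u}\mathbf 1_A\,du,$$

where $du$ is the uniform probability measure on the sphere. Raise this to the power $\rho+\alpha$ using Jensen's inequality, and replace $K_u$ by the supremum over bodies in $V_u$. Apply the definition of $\Gamma$ on each translate of $V_u$. Summing over the finitely many coordinate splittings gives

$$\int_{\mathcal X}\sup_E\big(\operatorname{avg}_{y+E}\mathbf 1_A\big)^{\rho+\alpha}|E|^\alpha\,dy\le C\,\Gamma(\rho,\alpha,c\tau)|A|.\tag{B.4}$$

Now put $A_{\theta i}=\{2^{-i-1}<\eta_\theta\le2^{-i}\}$ for $i\ge0$. If $P_\theta(B)\ge\tau$, values of $\eta_\theta$ below $\tau/2$ contribute at most half of $P_\theta(B)$. One of the $O(I)$ remaining levels therefore has $2^{-i}P(A_{\theta i}\cap B)\ge P_\theta(B)/(CI)$. In particular $|A_{\theta i}\cap(y+E)|\ge\tau/(CI)$. By (B.3), on $Q_b$,

$$(M_\tau\eta_\theta)^\rho\le I^C\tau^{-\alpha}\sum_i2^{-i}\sup_E\big(\operatorname{avg}_{y+E}\mathbf 1_{A_{\theta i}}\big)^{\rho+\alpha}|E|^\alpha.$$

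Finally use (B.4), the bound $\sum_{\theta,i}2^{-i}|A_{\theta i}|\le2$, and (B.2). ∎

### B.4 Maximal Estimates

**Lemma B.2.** *For $0<\zeta\le1$, we have $\Gamma(\frac{s+\zeta}2,\frac12,\delta)\le C\zeta^{-1/2}$, uniformly in $\delta$ and $\zeta$.*

*Proof.* Define

$$J(y)=\int_A\int_0^1\mathbf 1_A(y+\sigma(x-y))(1-\sigma)^{s-1+\zeta}\,d\sigma\,dx.$$

Integrating first in $y$ gives $\int J=|A|^2/\zeta$. In polar coordinates about $y$, with surface measure $du$,

$$J(y)=\int\!\!\iint_{0<t'<t}\mathbf 1_A(y+tu)\mathbf 1_A(y+t'u)\,(t-t')^{s-1+\zeta}t^{-1-\zeta}\,dt'\,dt\,du.$$

Let $r(u)$ be the radial function of $K$. Let $\lambda(u)r(u)$ be the length of $\{t\in[0,r(u)]:y+tu\in A\}$. Restrict $t'$ to the first third of this set and $t$ to its last third, by measure. Then $t-t'\ge\lambda(u)r(u)/3$, so

$$J(y)\ge c\int\lambda(u)^{s+1+\zeta}r(u)^s\,du.$$

We also have $\int r^s\,du=s|K|$ and $\int\lambda r^s\,du\ge|A\cap(y+K)|$. Jensen's inequality yields

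$$J(y)\ge c\,(\operatorname{avg}_{y+K}\mathbf 1_A)^{s+1+\zeta}|K|.$$

Take square roots, and use $\int_UJ^{1/2}\le C(\int J)^{1/2}$. ∎

For $\delta\le1/4$, define the Nikodym operator on $\mathbb R^s$ by

$$\mathcal N_\delta f(y)=\sup_{1\le|v|\le2}\mathbb E\,|f|(y+tv+w),$$

where $t$ is uniform on $[1,2]$ and $w$ is independent and uniform on the centred ball of radius $\delta$. Let $\nu_\rho(\delta)=1+\sup_{\delta\le\delta'\le1/4}\|\mathcal N_{\delta'}\|_{L^\rho\to L^\rho}^\rho$.

**Lemma B.3.** *For small $\delta$, we have $\Gamma(\rho,0,\delta)\le C\big(\nu_\rho(c\delta)\log(1/\delta)\big)^s$.*

*Proof.* Put $\delta_1=\delta/s$. For $f\ge0$ let $Sf(y)=\sup_{|v|\le C}\mathbb Ef(y+tv+w)$, now with $t$ uniform on $[-1,1]$ and $w$ uniform on the ball of radius $\delta_1$.

Split $t$ by sign and dyadic size. This writes each average as a mixture of averages $\mathbb Ef(y+t'v'+w)$, with $t'$ uniform on $[1,2]$. If $|v'|<8\delta_1$, such an average is at most $C$ times the average over the ball of radius $17\delta_1$ about $y$. Otherwise $r\le|v'|<2r$ for a dyadic $r\in[4\delta_1,C]$, and it is bounded by a dilate of $\mathcal N_{\delta_1/r}$. Hence

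$$\|S\|_{L^\rho\to L^\rho}^\rho\le C\nu_\rho(c\delta)\log(1/\delta).$$

By John's theorem, each $K\in\mathcal K_\delta$ lies in a rectangular box $R=\{\sum_it_iv_i:|t_i|\le1\}$ with $|R|\le C|K|$ and $\delta\le|v_i|\le C$. Take independent copies $(t_i,w_i)$ of the variables defining $S$. Since $\sum_iw_i\in R$, the sum $\sum_i(2t_iv_i+w_i)$ has density $1/|2R|$ on $R$. Thus $\operatorname{avg}_{y+K}f\le CS^sf(y)$, where $S^s$ is the $s$-fold composition. The lemma follows. ∎

**Lemma B.4.** *If $\mathrm{Kak}_s(\rho,\zeta)$ holds and $\rho'>\rho>1$, then $\nu_{\rho'}(\delta)\le C\delta^{-\zeta}$.*

*Proof.* After finitely many rotations, we may restrict to $v_s\ge|v|/2$. Consider points $y=(y',0)$ with $y'\in[0,1]^{s-1}$ and $\mathcal N_\delta\mathbf 1_A(y)>\lambda$. For each such point, some segment $[y+v,y+2v]$ has a $\delta$-neighbourhood that meets $A$ in measure at least $c\lambda\delta^{s-1}$. These neighbourhoods lie in a fixed bounded box $\Omega$ on which $1/4\le x_s\le5$.

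The map $\Psi(x',x_s)=(x'/x_s,1/x_s)$ is bi-Lipschitz on $\Omega$. It sends the segment to one with direction $(y',1)$. The image of the neighbourhood is covered by $O(1)$ $\delta$-tubes in that direction. The set $\Psi(A\cap\Omega)$ has density at least $c\lambda$ in one of them.

Take a maximal $C\delta$-separated set of these points $y'$. Their tubes have $\delta$-separated directions and fall into $O(1)$ groups, each inside a unit ball. By $\mathrm{Kak}_s(\rho,\zeta)$, the set of such $y'$ has $(s-1)$-dimensional measure at most $C\delta^{-\zeta}\lambda^{-\rho}|A\cap\Omega|$. Translate, sum over unit cubes, and integrate over the height $y_s$. This gives

$$|\{\mathcal N_\delta\mathbf 1_A>\lambda\}|\le C\delta^{-\zeta}\lambda^{-\rho}|A|.$$

Also, $\mathcal N_\delta$ has norm one on $L^\infty$. Marcinkiewicz interpolation from restricted weak type (Stein and Weiss, 1971, Chapter V) gives $\|\mathcal N_\delta\|_{L^{\rho'}\to L^{\rho'}}^{\rho'}\le C\delta^{-\zeta}$. ∎

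### B.5 Models from Arrangements of Tubes

**Lemma B.5.** *Let $A,H\subset[0,1]^s$ be Borel sets, and let $\delta,\lambda\in(0,1]$ satisfy $\lambda\delta^k\ge\tau I^{n+2}$. Suppose each point of $H$ lies on a line whose $\delta$-neighbourhood meets $A$ in measure at least $\lambda\delta^k$. Then*
$$\Phi_\rho(\tau)\ge\log\big(\lambda^\rho|H|/|A|\big)-C\log I.$$

*Proof.* Since $\Phi_\rho\ge0$, we may assume $|H|/|A|\ge I$. Also $|A|\ge\tau$, so $\log(|H|/|A|)\le I$.

Set $A'=b(A\times[0,1]^{n-s})$ and $H'=b(H\times[0,1]^{n-s})$. For $\lceil1/|A'|\rceil$ labels, draw independent translations $z_\theta$ uniformly from $[0,1-b]^n$.

The number $X$ of sets $A'+z_\theta$ covering a given point is binomial with mean at most $3$. Thus $\mathbb E2^X\le e^3$. The set $\Omega$ where $X>3I$ has expected measure at most $e^3\tau^2$. Hence $|\Omega|\le\tau$ with probability at least $3/4$.

The number of sets $H'+z_\theta$ covering a given $y\in Q_b$ is binomial with mean at least $|H|/|A|$. By Chebyshev's inequality, it is at least $|H|/(2|A|)$ except with probability $4/I$. So with probability at least $3/4$, this count holds outside a subset of $\mathcal X$ of measure $C/I$.

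Fix translations with both properties. Define

$$\eta_\theta=(3I)^{-1}\mathbf 1_{(A'+z_\theta)\setminus\Omega},$$

and give the remaining mass to one further label.

Let $y\in H'+z_\theta$. Let $\Pi$ project onto the $k$ directions of $\mathbb R^s$ orthogonal to the corresponding line. The ellipsoid

$$\delta^{-2}|\Pi(x-y)|^2+|x-y|^2\le(n+1)b^2$$

has volume at most $Cb^n\delta^k$. It meets $A'+z_\theta$ in measure at least $b^n\lambda\delta^k\ge\tau I^2$. After a slight enlargement to make its coefficients rational, it defines a ball $B$ of the rank-$k$ family. Removing $\Omega$ loses at most half of the intersection. Therefore $P_\theta(B)\ge cb^n\lambda\delta^k/I\ge\tau$, and $M_\tau\eta_\theta(y)\ge c\lambda/I$.

It follows that $Z_{\rho,\tau}\ge I^{-C}\lambda^\rho|H|/|A|$ outside a set of mass $C/I$. Elsewhere $Z_{\rho,\tau}\ge1$. Integrating $\log Z_{\rho,\tau}$ completes the proof. ∎

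### B.6 Guarantees for Linear Summaries and Credible Sets

*Proof of Theorem 3.3.* By Theorem 3.1, it suffices to estimate $\Phi_\rho$.

**Lower bound in (a).** Take $A=[0,\delta]^s$ and $H=[0,1]^s$, with lines through the centre of $A$. Lemma B.5 applies with $\lambda=c\delta$ and $\delta^s=C\tau I^{n+2}$. Together with $\Phi_\rho\ge0$, it gives

$$\Phi_\rho(\tau)\ge(1-\rho/s)_+I-C\log I.$$

**Upper bounds in (a).** Put $\zeta=1/I$ and $\rho'=(s+\zeta)/2$. Lemmas B.1 and B.2 give $\Phi_{\rho'}(\tau)\le I/2+C\log I$. For $1\le\rho\le s/2$, (B.1) then gives

$$\Phi_\rho(\tau)\le\Big(1-\frac\rho{s+\zeta}\Big)I+C\log I\le(1-\rho/s)I+C\log I.$$

When $s=2$, Córdoba's theorem gives $\|\mathcal N_\delta\|_{L^2\to L^2}\le C\log(1/\delta)$. Lemmas B.1 and B.3 yield $\Phi_2(\tau)\le C\log I$. Now (B.1) covers every $\rho\ge1$.

**Part (c) and sufficiency in (b).** By Lemmas B.1, B.3 and B.4, the statement $\mathrm{Kak}_s(\rho,\zeta)$ with $\rho>1$ implies

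$$\Phi_{\rho'}(\tau)\le s\zeta I+O(\log I)\qquad\text{for every fixed }\rho'>\rho.\tag{B.5}$$

The theorem of Wang and Zahl now gives (c). If the maximal conjecture holds in $\mathbb R^s$, use (B.5) with $\rho'=s+\zeta$. Apply (B.1), let $\tau\to0$, and then let $\zeta\to0$. This gives $\Phi_\rho(\tau)\le(1-\rho/s)_+I+o(I)$ for every $\rho\ge1$.

**Necessity in (b).** Suppose $R_s(m)=o(L)$. By Theorem 3.1(b) and monotonicity in $\tau$, we have $\Phi_s(\tau)=o(I)$.

Let $\mathbb T$, $A$, $\delta$ and $\lambda$ be as in Section 3.1, with the unit ball centred at the origin. We may assume that $A$ lies in this ball. If $\lambda<\delta$, or if $\delta$ is bounded below, a single tube gives $|A|\ge c\lambda^s\ge c\lambda^s\sum_T|T|$. So assume that $\delta$ is small and $\lambda\ge\delta$.

For a tube $T$ with unit direction $u_T$, let

$$H_T=\{y:\ 1/\delta\le|y|\le2/\delta,\ \big|y/|y|-u_T\big|<\delta/2\}.$$

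These sets are disjoint. For $y\in H_T$, the tube $T$ lies within $C\delta$ of the line through $y$ and the centre of $T$.

Scale by $\delta/4$ and translate the origin to the centre of $[0,1]^s$. The images $A_1$ of $A$ and $H_1$ of $\bigcup_TH_T$ satisfy

$$|A_1|\le\delta^s|A|,\qquad|H_1|\ge c\sum_T|T|.$$

They meet the geometric hypothesis of Lemma B.5 with width $\delta_1=C\delta^2$ and density $\lambda_1=c\lambda\delta$. Since $\lambda_1\delta_1^k\ge c\delta^{2s}$, the lemma applies with $\tau=\delta^{2s+1}$. We obtain

$$\log\frac{\lambda^s\sum_T|T|}{|A|}\le\Phi_s(\delta^{2s+1})+C\log\log(1/\delta)=o(\log(1/\delta)),$$

uniformly over configurations. This is $\mathrm{Kak}_s(s,\zeta)$ for every $\zeta>0$. ∎

*Proof of Theorem 3.4.* By Lemmas A.1 and A.2, with probability at least $1-\beta-o(1)$ the true label has $\hat M_\theta(y)\ge cL^{-3}\ge L^{-4}$. This proves coverage.

On the event of Lemma A.1,

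$$1+\#\mathcal C(y)\le(12L^4)^\rho Z_{\rho,\tau_m/16}(y)\qquad\text{for every }\rho\ge1.$$

For each stated family and each $\zeta>0$, the estimates above provide a fixed $\rho$ with $\Phi_\rho(\tau_m/16)\le\zeta L$ for large $m$. By Markov's inequality, for every $u>0$,

$$\limsup_{m\to\infty}\mathbb P\big(\log(1+\#\mathcal C(y))>uL\big)\le\zeta/u.$$

Let $\zeta\to0$. ∎
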